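# On the existence of improved estimators for concave loss

Claude

*Autonomous unpublished manuscript*

**Abstract:**
We consider estimation of location from one observation $X$ with a unimodal spherically symmetric density on $\mathbb R^p$. The loss is a continuous, non-decreasing, concave function of squared error. Assuming only that $X$ has finite risk, we give a necessary and sufficient condition for its admissibility in each dimension. Under Euclidean distance loss, $X$ can be improved if and only if $p\ge3$ and $E\|X-\theta\|^{-1/(p-1)}<\infty$. For scale mixtures of normals under $L_q$ losses, the first dimension with a Stein effect can be any integer from three upward, and $X$ can also be proper Bayes in every dimension.

**AMS subject classifications:** Primary 62C15; secondary 62C20, 62H12.
**Keywords and phrases:** admissibility, concave loss, location parameters, scale mixtures of normals, Stein estimation.

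## 1. Introduction

This paper determines when the usual estimator of the center of a unimodal spherically symmetric density can be improved under a concave function of squared error. The main contribution is an integral test, necessary and sufficient for admissibility, which needs no smoothness and no moment condition beyond finite risk. The test shows that the familiar boundary between dimensions two and three can move, even for variance mixtures of normals and losses with completely monotone derivatives.

To fix notation, let $X=\theta+Z$ in $\mathbb R^p$, where $Z$ has density

$$\phi(z)=f(\|z\|^2), \tag{1.1}$$

and let the loss be

$$L(d-\theta)=l(\|d-\theta\|^2). \tag{1.2}$$

The following assumptions are in force throughout.

**Assumption 1:** $f$ is non-increasing on $(0,\infty)$. It may be unbounded, and we take it to be right continuous.

**Assumption 2:** $l$ is continuous, non-decreasing, concave and non-constant on $[0,\infty)$, with $l(0)=0$ and $EL(Z)<\infty$.

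We write $l'$ for the right derivative and $R(\theta,\delta)$ for the risk. Randomized estimators are allowed. A radial function is written with either a vector or its norm as argument.

Stein (1956) showed that $X$ is inadmissible for $p\ge3$ in the normal case with quadratic loss. Brown (1966) extended this to broad classes of location problems under regularity conditions. Admissibility in one or two dimensions was proved, under moment and regularity conditions, by Stein (1959), James and Stein (1961), Brown (1966) and Brown and Fox (1974). Those papers also allow ancillary statistics and asymmetric densities, which we do not. For quadratic loss, Brown (1971) and Maruyama and Takemura (2008) give admissibility tests for generalized Bayes estimators. Other critical dimensions are known when only one coordinate is estimated (Portnoy (1975)), for gamma scale parameters (Berger (1980)), and for non-invariant losses (Brown (1980)). Here the whole location vector is estimated and the loss is invariant.

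Improvements under concave loss were given by Brandwein and Strawderman (1980, 1991), Brandwein, Ralescu and Strawderman (1993), and Kubokawa, Marchand and Strawderman (2015). Marchand and Strawderman (2020) and Hobbad, Marchand and Ouassou (2021) treat balanced versions. The method is to bound $l$ by a tangent line, which leads to a quadratic loss problem with generator $f^*=fl'$. For scale mixtures of normals and completely monotone $l'$, Kubokawa, Marchand and Strawderman (2015) obtain domination for shrinkage constants

$$0<a\le 2/E_0^*[\|X\|^{-2}], \tag{1.3}$$

where $E^*$ refers to the density proportional to $f^*$.

The range (1.3) is empty when $f^*$ puts too much mass near the origin, and $f^*$ need not even be integrable. We ask whether it is then only the method that fails, or whether the Stein effect itself can disappear. We know of no earlier necessary and sufficient condition for this class of problems.

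The answer depends on the cost of a small constant bias. For a unit vector $e$, put

$$D(t)=EL(Z+te)-EL(Z),\qquad \sigma(t)=\min_{t\le s\le1}\frac{D(s)}{s}\quad(0<t\le1). \tag{1.4}$$

Since $L(z+h)\le 2L(z)+2L(h)$, the function $D$ is finite and continuous. It is non-decreasing on $[0,\infty)$ by Anderson's (1955) theorem. Thus $\sigma$ is continuous, non-negative and non-decreasing. We shall prove that, for $p\ge2$, $X$ is admissible if and only if

$$\int_0^1\sigma(t)\,t^{-p/(p-1)}\,dt=\infty. \tag{1.5}$$

Our basic tool is an exact identity which takes the place of the tangent line inequality. For non-zero $z$ and $y$, define

$$K(z)=\int_{\|z\|^2}^\infty f^*(u)\,du,\qquad A(z,y)=\int_{\|z\|^2}^{\|y\|^2}\{f(\|z\|^2)-f(u)\}\,l'(u)\,du .$$

**Lemma 1.1.** *a. $K$ is integrable on $\mathbb R^p$ and positive near the origin.*

*b. $A\ge0$, and*

$$\{L(y)-L(z)\}\phi(z)=K(z)-K(y)+A(z,y), \tag{1.6}$$

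$$A(z,y)+A(y,z)=\{\phi(z)-\phi(y)\}\{L(y)-L(z)\}. \tag{1.7}$$

*c. $D(t)=\int A(z,z+te)\,dz$.*

*Proof.* By Fubini's theorem and $ul'(u)\le l(u)$, we have $\int K\le(2/p)EL(Z)$. Both $f$ and $l'$ are positive near zero. This gives part a. The monotonicity of $f$ gives $A\ge0$, whichever of $\|z\|,\|y\|$ is larger, and the two identities follow from the definitions. For part c, integrate (1.6) with $y=z+te$. The two terms in $K$ cancel. □

**Remark 1.1.** Identity (1.6) is a finite difference form of the integration by parts used for spherical densities since Berger (1975). Part c shows again that $X$ is a minimum risk equivariant estimator. It need not be the only one: if $Z$ is uniform on the unit ball and $l(t)=\min(t,1/4)$, then $D=0$ on $[0,1/2]$.

Section 2 proves the test. Section 3 evaluates it for $L_q$ losses, gives simple dominating estimators, and treats scale mixtures of normals.

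## 2. Unimodal Distributions and General Concave Losses

The letters $c,C$ denote positive constants which may change from line to line. They depend only on $p,f,l$ and on quantities fixed in the statement being proved. We write $u\asymp v$ for $cv\le u\le Cv$.

Call a non-negative function $u$ on $\mathbb R^p$ *regular* if $u(x)\le e^{\|x-y\|}u(y)$ for all $x,y$. Sums, and convolutions with non-negative functions, preserve this property. An integrable regular function is bounded and continuous, and it is positive unless it vanishes identically.

Let $\nu$ be the measure on $(0,\infty)$ with $\phi(r)=\nu((r,\infty))$. Since $\phi$ is a density, $\int a^p\,\nu(da)<\infty$. Put

$$D_1(t)=\int A(z,z+te)e^{-\|z\|}dz,\qquad S_s(z)=\{\phi(r)-\phi(r+s/2)\}\{L(r+s/2)-L(r)\},$$

where $r=\|z\|$.

**Lemma 2.1.** *Fix $M\ge1$.*

*a. If $l$ is strictly increasing, then $D_1(t)\ge ct^2$ for $0\le t\le M$.*

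*b. In all cases, $D(t)\le CD_1(t)$ for $0\le t\le M$.*

*c. If $\|y-z\|\le s/2$, then $A(z,y)\le S_s(z)+S_s(y)$. Also $\int S_s\le CD(s)$.*

*Proof.* Write $r=\|z\|$. On the cone $z'e\ge r/2$, which contains a fixed fraction of each centered sphere, we have $\|z+te\|\ge r+t/2$.

For part a, choose $0<a_1<a_2$ with $\nu((a_1,a_2])>0$. For $z$ in the cone with $a_1/2\le r\le a_2$,

$$A(z,z+te)\ge\{\phi(r)-\phi(r+t/4)\}\{L(r+t/2)-L(r+t/4)\}\ge ct\,\nu((r,r+t/4]),$$

because $l'\ge l'((a_2+M)^2)>0$ on the relevant range. The integral of $\nu((r,r+t/4])$ over $[a_1/2,a_2]$ is at least $\nu((a_1,a_2])\min(t/4,a_1/2)$. This proves part a.

For part b, suppose first that $l$ is not strictly increasing. Then it is constant on some $[u_0,\infty)$, so $A(z,z+te)=0$ for $r>\sqrt{u_0}+M$, and the claim follows. Otherwise, for $r>2M$, (1.7) gives $A(z,z+te)\le 3l'(1)\,rt\,\nu((r-t,r+t])$. Hence

$$\int_{\|z\|>2M}A(z,z+te)\,dz\le Ct^2\int a^p\,\nu(da).$$

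Thus $D(t)\le e^{2M}D_1(t)+Ct^2$, and part a applies.

For part c, the right side of (1.7) is at most the value of $S_s$ at whichever of $z,y$ has smaller norm. On the cone, (1.7) also gives $S_s(z)\le A(z,z+se)+A(z+se,z)$. The last expression has integral $2D(s)$ over $\mathbb R^p$. □

The function $U(z)=L(\|z\|+1)\phi(z)$ is integrable. Fix a non-decreasing unbounded function $\omega\ge1$ on $[0,\infty)$ for which $\omega(\|z\|)U(z)$ is still integrable. Define

$$\Phi(u)=\max_{0\le t\le1}\{ut-D(t)\},\qquad u\ge0 .$$

This function is convex and satisfies $0\le\Phi(u)\le u$. Since $t\sigma(h)\le D(t)$ for $h\le t\le1$,

$$\Phi(\sigma(h))\le h\,\sigma(h),\qquad 0<h\le1. \tag{2.1}$$

For an estimator $\delta$, put $d_\delta(x)=E[D(\min(\|\delta-x\|,1))\mid X=x]$.

The next lemma prepares for Blyth's (1951) method. Reducing that method to an energy integral follows Brown (1971) and Brown and Hwang (1982). The smoothing by $N$ is what removes moment conditions.

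**Lemma 2.2.** *There are constants $c,\eta>0$ and a positive probability density $N$ with the following property. Let $\pi_0$ be positive and integrable with $\log\pi_0$ Lipschitz, and put*

$$\pi=N*\pi_0,\qquad \mathcal E(\pi_0)=\int\pi_0\,\Phi(\|\nabla\log\pi_0\|/\eta).$$

*Then, for every estimator $\delta$,*

$$\int\{R(\theta,\delta)-R(\theta,X)\}\pi(\theta)\,d\theta\ \ge\ c\int d_\delta(x)\pi(x)\,dx-c\,\mathcal E(\pi_0). \tag{2.2}$$

*Proof.* Let $W=K+\omega U$. Let $\overline W$ and $N_0$ be the probability densities proportional to $W$ and $e^{-\|x\|}$, and set

$$N=N_0*\sum_{n\ge0}2^{-n-1}\,\overline W^{*n},$$

where $\overline W^{*0}$ is the unit mass at zero. Then $N$ is regular and $\overline W*N\le2N$. Hence $\pi$ and $G=N*\|\nabla\pi_0\|$ are regular, and

$$W*\pi\le C\pi,\qquad \|\nabla(K*\pi)\|\le K*G\le CG. \tag{2.3}$$

The left side of (2.2) equals $\int E[Q(x,\delta-x)\mid X=x]\,dx$, where

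$$Q(x,h)=\int\{L(z+h)-L(z)\}\phi(z)\pi(x-z)\,dz .$$

Consider large $h$ first. Choose $r_0\in(0,1)$ with $L(r_0)<L(1)$, and let $\|h\|>M\ge2$. The difference $L(z+h)-L(z)$ is at least $L(1)-L(r_0)$ for $\|z\|\le r_0$, and it is non-negative for $\|z\|\le M/2$. Therefore

$$Q(x,h)\ge e^{-1}\{L(1)-L(r_0)\}P(\|Z\|\le r_0)\,\pi(x)-\frac{(W*\pi)(x)}{\omega(M/2)} .$$

By (2.3) we can fix $M$, independently of $\pi_0$, so that $Q(x,h)\ge c\pi(x)$ for all $\|h\|>M$.

For $\|h\|\le M$, (1.6) gives

$$Q(x,h)=(K*\pi)(x)-(K*\pi)(x+h)+\int A(z,z+h)\pi(x-z)\,dz .$$

By regularity, (2.3) and Lemma 2.1b, this is at least $c\pi(x)D(\|h\|)-C\|h\|G(x)$.

Put $t=\min(\|h\|,1)$. The two cases together give constants $c,\eta$ such that, for all $x$ and $h$,

$$Q(x,h)\ge 2c\,\pi(x)D(t)-\frac c\eta\, t\,G(x)\ge c\,\pi(x)D(t)-c\,\pi(x)\,\Phi\Big(\frac{G(x)}{\eta\pi(x)}\Big).$$

Apply Jensen's inequality with the probability density $y\mapsto N(x-y)\pi_0(y)/\pi(x)$. It gives

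$$\pi\,\Phi\big(G/(\eta\pi)\big)\le N*\{\pi_0\,\Phi(\|\nabla\log\pi_0\|/\eta)\}.$$

Integration over $x$ completes the proof. □

**Condition A:** Either $p=1$ and $D(t)>0$ for all $t>0$, or $p\ge2$ and (1.5) holds.

For $p\ge2$, the substitution $t=r^{1-p}$ shows that (1.5) is equivalent to $\int_1^\infty\sigma(r^{1-p})\,dr=\infty$. As $\sigma$ is non-decreasing, Condition A implies in every dimension that $\sigma$ and $D$ are positive on $(0,1]$.

**Lemma 2.3.** *Under Condition A, there are functions $\pi_0$ as in Lemma 2.2 with $\pi_0(x)\ge e^{-\eta D(1)\|x\|}$ and with $\mathcal E(\pi_0)$ arbitrarily small.*

*Proof.* If $p=1$, take $\pi_0(x)=e^{-\eta\sigma(h)|x|}$. We have $\sigma(h)\le\sigma(1)=D(1)$, and (2.1) gives $\mathcal E(\pi_0)\le2h/\eta$. Let $h\to0$.

If $p\ge2$, put $\psi(y)=\sigma(\min(1,y^{1-p}))$ and $I(y)=\int_0^y\psi$. Then $\psi$ is positive, continuous and non-increasing, and $I(y)\to\infty$. Fix $n$, and for $0\le y<n$ set

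$$a(y)=\frac{p}{\eta\{I(n)-I(y)\}},\qquad r=y\,a(y).$$

The map $y\mapsto r$ is an increasing bijection from $[0,n)$ onto $[0,\infty)$. Define the radial function

$$\pi_0(r)=\exp\Big\{-\eta\int_0^r\psi(y(u))\,du\Big\}.$$

Since $0<\psi(n)\le\psi(y)\le D(1)$, it is integrable, has a Lipschitz logarithm, and satisfies the required lower bound. Moreover,

$$-d\log\pi_0=\eta\psi\,dr\ge\eta\psi a\,dy=p\,d\log a,$$

so that $a\le a(0)\pi_0^{-1/p}$. By (2.1), $\Phi(\psi(y))\le y^{1-p}\psi(y)$. Thus

$$\mathcal E(\pi_0)\le C\int_0^\infty a^{p-1}\psi\,\pi_0\,dr\le \frac C\eta\, a(0)^{p-1}\int_0^1u^{-(p-1)/p}\,du .$$

Finally, $a(0)=p/(\eta I(n))\to0$ as $n\to\infty$. □

We can now prove the main result of the paper.

**Theorem 2.1.** *Under Assumptions 1 and 2, $X$ is admissible if and only if Condition A holds. More precisely:*

*a. If Condition A holds, every estimator with $R(\theta,\delta)\le R(\theta,X)$ for all $\theta$ equals $X$ almost surely.*

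*b. If Condition A fails, there is a non-randomized estimator $\delta(X)=\zeta(\|X\|)X$, with $0<\zeta\le1$ and $\|\delta(X)-X\|\le1/2$, such that $R(\theta,\delta)<R(\theta,X)$ for all $\theta$.*

*Proof.* For part a, Lemmas 2.2 and 2.3 give $\int d_\delta\,(N*e^{-\eta D(1)\|\cdot\|})=0$. So $d_\delta=0$ almost everywhere, and the claim follows because $D$ is positive on $(0,1]$.

For part b, we first build a randomized rule which moves observations inward, and then remove the randomization.

*Step 1: step sizes.* For $0<\epsilon\le1$ and $k\ge1$, let $h_k=\epsilon k^{1-p}$. Since Condition A fails,

$$\sum_k\sigma(h_k)\to0\qquad\text{as }\epsilon\to0. \tag{2.4}$$

Indeed, for $p=1$ every term vanishes when $\epsilon$ is small. For $p\ge2$ the sum is finite at $\epsilon=1$, which forces $\sigma(0+)=0$, and dominated convergence applies.

Choose $s_k\in[h_k,1]$ with $D(s_k)/s_k=\sigma(h_k)$, and put $\lambda_k=h_k/(2s_k)\le1/2$. Define

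$$\chi_k(r)=(1-|r-k+1|)_+,\qquad B_k=\{x:\chi_k(\|x\|)>0\},\qquad b_k(x)=\exp\big(1-\big|\|x\|-k+1\big|\big).$$

The $\chi_k$ sum to one on $[0,\infty)$. Each $b_k$ is regular, is at least one on $B_k$, and has integral at most $Ck^{p-1}$. Set

$$w=3\sum_k\lambda_k\,S_{s_k}*b_k,\qquad \gamma=(\omega U)*e^{-\|\cdot\|/2},\qquad \rho=\frac{w+\epsilon^2\gamma}{K_0},$$

where $K_0=\int K(z)e^{-\|z\|}dz>0$. By Lemma 2.1c,

$$\int w\le C\sum_k\lambda_kD(s_k)k^{p-1}\le C\epsilon\sum_k\sigma(h_k).$$

Hence $\rho$ is positive, radial and regular, and its integral $m$ is $o(\epsilon)$ by (2.4). Regularity gives

$$K*\rho\ge K_0\rho=w+\epsilon^2\gamma. \tag{2.5}$$

*Step 2: inward maps.* Integrating $\rho$ over the shell $r\le\|x\|\le r+1$ shows that $\rho(r)\le Cm(1+r)^{1-p}$. Put $J(r)=\int_0^r\rho(u)u^{p-1}du$. Considering $r\le1$ and $r>1$ separately, we see that $r^{1-p}J(r)$ obeys a bound of the same form.

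Let $\rho_k=r^{1-p}(\chi_kJ)'$, so that $\sum_k\rho_k=\rho$ almost everywhere. Since $1+r\ge k/2$ on $B_k$, both $|\rho_k|$ and $r^{1-p}\chi_kJ$ are at most $Cmk^{1-p}$. As $m=o(\epsilon)$, we can fix $\epsilon$ so small that, for every $k$,

$$|\rho_k|\le h_k/4,\qquad r^{1-p}\chi_kJ\le h_k/4. \tag{2.6}$$

Note that $h_k/4=\lambda_ks_k/2$. Define $\tau_k$ by

$$\tau_k(r)^p=r^p+p\,\chi_k(r)J(r)/\lambda_k .$$

Then $(\tau_k^p/p)'=r^{p-1}(1+\rho_k/\lambda_k)$, and $|\rho_k/\lambda_k|\le1/2$ by (2.6). Thus $\tau_k$ is an increasing homeomorphism of $[0,\infty)$. Also

$$0\le\tau_k(r)-r\le\frac{\tau_k(r)^p-r^p}{pr^{p-1}}\le \frac{s_k}2 .$$

Let $T_k(x)=\tau_k^{-1}(\|x\|)\,x/\|x\|$, with $T_k(0)=0$. This map is the identity outside $B_k$ and moves points inward by at most $s_k/2$. It carries Lebesgue measure on $B_k$ to the measure on $B_k$ with density $1+\rho_k/\lambda_k$.

*Step 3: risk.* Put

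$$u_k(x,\theta)=\{L(T_k(x)-\theta)-L(x-\theta)\}\phi(x-\theta).$$

This vanishes for $x\notin B_k$, and $|u_k(x,\theta)|\le U(x-\theta)$. By (1.6), Lemma 2.1c and the change of variables $y=T_k(x)$,

$$\begin{aligned}
\lambda_k\int u_k(x,\theta)\,dx&=-(K*\rho_k)(\theta)+\lambda_k\int_{B_k}A(x-\theta,T_k(x)-\theta)\,dx\\
&\le-(K*\rho_k)(\theta)+\tfrac52\lambda_k\,(S_{s_k}*b_k)(\theta).
\end{aligned}$$

Each point lies in at most two of the sets $B_k$, so we may sum over $k$. By (2.5),

$$\sum_k\lambda_k\int u_k(x,\theta)\,dx\le-\epsilon^2\gamma(\theta)<0. \tag{2.7}$$

The left side is the risk difference for the rule which reports $T_k(X)$ with probability $\lambda_k$ when $X\in B_k$, and otherwise reports $X$.

*Step 4: removing the randomization.* We use an approximate form of the idea of Dvoretzky, Wald and Wolfowitz (1951). The shell $H_j=\{j-1\le\|x\|<j\}$ meets only $B_j$ and $B_{j+1}$. For each $v>0$,

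$$\int_{H_j}U(x-\theta)\,dx\le e^j\,(U*e^{-\|\cdot\|})(\theta)\le e^j\Big\{e^{v-\|\theta\|}\int U+\frac{\gamma(\theta)}{\omega(v)}\Big\}.$$

Since $\gamma(\theta)\ge ce^{-\|\theta\|/2}$, the left side is $o(\gamma(\theta))$ as $\|\theta\|\to\infty$.

The map $\theta\mapsto u_k(\cdot,\theta)/\gamma(\theta)$ into $L^1(H_j)$ therefore vanishes at infinity. It is also continuous, by the continuity of $L$ and of translation in $L^1$. Hence its range is relatively compact.

For an integer $n_j$, define $\delta$ on $H_j$ as follows. Let $\delta(x)=T_j(x)$ if the fractional part of $n_j\|x\|$ is less than $\lambda_j$. Let $\delta(x)=T_{j+1}(x)$ if it is at least $1-\lambda_{j+1}$. Otherwise let $\delta(x)=x$.

As $n_j\to\infty$, the indicators of the first two sets converge weak-* in $L^\infty(H_j)$ to the constants $\lambda_j$ and $\lambda_{j+1}$. This convergence is uniform on compact subsets of $L^1(H_j)$. We can thus choose $n_j$ so that, for all $\theta$, the contribution of $H_j$ to $R(\theta,\delta)-R(\theta,X)$ differs from its contribution to the left side of (2.7) by at most $2^{-j-1}\epsilon^2\gamma(\theta)$. Summing over $j$ gives

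$$R(\theta,\delta)-R(\theta,X)\le-\epsilon^2\gamma(\theta)/2<0 .\qquad□$$

By a *Baranchik estimator* we mean $(1-\xi(\|X\|^2)/\|X\|^2)X$, where $\xi$ is non-negative, non-decreasing and not identically zero. This class contains the James–Stein estimators and those of Baranchik (1970).

**Corollary 2.1.** *Under Assumptions 1 and 2, $X$ is minimax, and the following hold.*

*a. If $p\le2$ and $l$ is strictly increasing, then $X$ is admissible.*

*b. If $p\ge3$ and $El'(\|Z\|^2)<\infty$, then $X$ is inadmissible. This applies whenever $f$ or $l'$ is bounded.*

*c. If $D(t)/t^2\to\infty$ as $t\to0$, then no Baranchik estimator is minimax.*

*d. If $\inf_{0<t\le1}D(t)/t>0$, then $X$ is the unique Bayes estimator for a proper prior.*

*Proof.* Apply (2.2) with $\pi_0(x)=e^{-\|x\|/r}$, $r\ge1$. Then $\mathcal E(\pi_0)=\Phi(1/(\eta r))\int\pi$. Letting $r\to\infty$ proves minimaxity. Also $\pi\ge c$ on the ball of radius $r$, so every minimax $\delta$ satisfies

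$$r^{-p}\int_{\|x\|\le r}\{R(x,X)-R(x,\delta)+d_\delta(x)\}\,dx\le C\,\Phi(1/(\eta r)). \tag{2.8}$$

In part a, Lemma 2.1a gives $\sigma(t)\ge ct$, so Condition A holds.

For part b, average the tangent line inequality over $\pm e$ to get

$$D(t)\le t^2El'(\|Z\|^2). \tag{2.9}$$

Hence (1.5) fails. If $f$ is bounded, then $El'(\|Z\|^2)\le l'(1)+C\int_0^1l'(u)u^{p/2-1}du<\infty$.

In part c, for any $v>0$ there is $t_0>0$ with $D(t)\ge vt^2$ on $[0,t_0]$. So $\Phi(u)\le u^2/(4v)$ for $u\le D(t_0)$, and the right side of (2.8) is $o(r^{-2})$. A Baranchik estimator has $\|\delta(x)-x\|\ge c_1/\|x\|$ for some $c_1>0$ and all large $\|x\|$. For large $r$ the left side of (2.8) would then be at least $cD(c_1/r)$, a contradiction.

In part d, $\Phi$ vanishes near zero. So $\mathcal E(\pi_0)=0$ for large $r$, and (2.2) gives the result. □

**Remark 2.1.** Part a needs no moment beyond the risk itself. Part b includes the normal distribution with $p=3$ and loss $\|d-\theta\|^q$, $0<q\le1$, for which the range (1.3) is empty. Theorem 2.1b also shows that $X$ is strictly dominated in every dimension if it is not the only minimum risk equivariant estimator. For $p=1$, a phenomenon of this kind goes back to Farrell (1964).

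## 3. $L_q$ Losses and Scale Mixtures of Normals

In this section $l(t)=t^{q/2}$ with $0<q\le2$, and $E\|Z\|^q<\infty$. Corollary 2.1a shows that $X$ is admissible for $p\le2$. For $p\ge 2$ write $p'=p/(p-1)$.

Assumption 1 gives Khintchine's representation $Z=\Lambda Y$, with $Y$ uniform on the unit ball and $\Lambda>0$ independent of $Y$. A scale mixture of normals has the same form with $Y$ standard normal and $\Lambda^2=V$, the mixing variance.

**Lemma 3.1.** *In either representation, $D(t)\ge ct^2E\max(\Lambda,t)^{q-2}$. If $p\ge2$, then for $t>0$,*

$$D(t)\asymp t^2E\max(\Lambda,t)^{q-2}\asymp t^2E\max(\|Z\|,t)^{q-2}. \tag{3.1}$$

*Proof.* Let $D_Y$ be the function $D$ for the distribution of $Y$. Then $D(t)=E[\Lambda^qD_Y(t/\Lambda)]$. Lemma 2.1a and the relation $D_Y(t)\sim t^q$ at infinity give $D_Y(t)\ge c\min(t^2,t^q)$. For $p\ge2$ we have $E\|Y\|^{q-2}<\infty$, and (2.9) gives the matching upper bound. The last comparison in (3.1) holds because $\max(\|Z\|,t)/\max(\Lambda,t)$ lies between $\min(1,\|Y\|)$ and $\max(1,\|Y\|)$. □

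**Theorem 3.1.** *a. Let $1\le q\le2$. Then $X$ is inadmissible if and only if $p\ge3$ and one of the following holds:*

- *$q>p'$;*
- *$q=p'$ and $E\log^+(1/\|Z\|)<\infty$;*
- *$q<p'$ and $E\|Z\|^{q-p'}<\infty$.*

*For $0<q<1$ and $p\ge3$, the last condition remains sufficient.*

*b. Let $0<q\le2$. Suppose $Z$ is a scale mixture of normals with $P(V\le v)\asymp v^{\alpha/2}$ near zero, where $\alpha>0$, and put $\beta=\alpha+q$. Then $X$ is inadmissible if and only if $p\ge3$ and $\beta>p'$. If $\beta\le1$, then $X$ is proper Bayes in every dimension.*

*Proof.* We always have $\sigma(t)\le D(t)/t$. Equality holds for $q\ge1$, since $D$ is then convex with $D(0)=0$. For $p\ge3$ and $0<r\le1$,

$$\int_0^1t^{1-p'}\max(r,t)^{q-2}\,dt=\frac{r^{q-p'}}{2-p'}+\int_r^1t^{q-p'-1}\,dt,$$

and the left side is bounded for $r>1$. Part a follows from (3.1), Fubini's theorem and Theorem 2.1.

In part b the case $q=2$ is immediate, since $D(t)=t^2$. For $q<2$,

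$$E\max(\Lambda,t)^{q-2}=(2-q)\int_t^\infty r^{q-3}P(V\le r^2)\,dr .$$

Thus, for $p\ge2$, the order of $D(t)$ near zero is $t^\beta$, $t^2\log(1/t)$ or $t^2$, according as $\beta<2$, $\beta=2$ or $\beta>2$. The lower bounds also hold for $p=1$. When $1<\beta<2$ and $p\ge2$, we get $\sigma(t)\asymp t^{\beta-1}$. Theorem 2.1 and Corollary 2.1d now give the result. □

The estimator in Theorem 2.1b is intricate because it must cover all borderline cases. Under a power bound on $D$ a simple estimator is available. Write $\langle x\rangle=(1+\|x\|^2)^{1/2}$.

**Theorem 3.2.** *Let $p\ge3$, $1<\beta\le2$ and $\kappa=\beta/(\beta-1)$.*

*a. Suppose $D(t)\le Ct^\beta$ on $(0,1]$ and $p>\kappa$. Then, for all sufficiently small $a>0$, the estimator*

$$\delta_a(X)=\Big(1-\frac{a}{(1+\|X\|^2)^{\kappa/2}}\Big)X \tag{3.2}$$

*satisfies $R(\theta,X)-R(\theta,\delta_a)\ge ca\langle\theta\rangle^{-\kappa}$ for all $\theta$.*

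*b. Suppose $D(t)\ge ct^\beta$ on $(0,1]$. Then, for every minimax $\delta$ and every $r\ge1$, the average of $R(\theta,X)-R(\theta,\delta)$ over $\|\theta\|\le r$ is at most $Cr^{-\kappa}$.*

*c. Some Baranchik estimator dominates $X$ if and only if $E\|Z\|^{q-2}<\infty$.*

*Proof.* For part a, let $g(x)=-ax\langle x\rangle^{-\kappa}$. Then

$$\|g(x)\|\le a\langle x\rangle^{1-\kappa},\qquad \operatorname{div}g(x)\le-a(p-\kappa)\langle x\rangle^{-\kappa}.$$

Fix $\theta$ and put $\tau=2^{\kappa-1}a\langle\theta\rangle^{1-\kappa}$, so that $\|g(X)\|\le\tau$ when $\|Z\|\le1$. Choose $r_1\in(0,1]$ with $K(r_1)>0$, and take $a\le2^{1-\kappa}r_1$, so that $\tau\le r_1$. We use the tangent line inequality only on the event $\|Z\|>\tau$:

$$R(\theta,\delta_a)-R(\theta,X)\le(2\tau)^qP(\|Z\|\le\tau)+E\big[l'(\|Z\|^2)\{\|g(X)\|^2+2Z'g(X)\};\ \|Z\|>\tau\big].$$

The function $K_\tau(z)=K(\max(\|z\|,\tau))$ is integrable and has the integrable gradient $-2zf^*(\|z\|^2)1_{\{\|z\|>\tau\}}$. It is at least $K(r_1)$ for $\|z\|\le r_1$. Integration by parts shows that the cross term equals

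$$\int K_\tau(z)\operatorname{div}g(\theta+z)\,dz\le-ca\langle\theta\rangle^{-\kappa}.$$

By (3.1), the other terms contribute at most $CD(\tau)\le Ca^\beta\langle\theta\rangle^{-\kappa}$ on the event $\|Z\|\le1$.

On the event $\|Z\|>1$ they contribute at most $a^2E\langle X\rangle^{-\kappa}$, since $\kappa\ge2$. This is at most $Ca^2\langle\theta\rangle^{-\kappa}$. To see it for $\|\theta\|\ge1$, split the expectation at $\|x\|=\|\theta\|/2$. On the inner ball, unimodality gives $\phi(x-\theta)\le C\|\theta\|^{-p}$, while $\langle x\rangle^{-\kappa}$ has integral at most $C\|\theta\|^{p-\kappa}$.

The risk difference is therefore at most $(-ca+Ca^\beta+Ca^2)\langle\theta\rangle^{-\kappa}$, which proves part a.

In part b we have $\Phi(u)\le Cu^\kappa$, and (2.8) applies.

For part c, if $E\|Z\|^{q-2}<\infty$, then (2.9) allows us to use part a with $\beta=\kappa=2$. In that case (3.2) is a Baranchik estimator. Otherwise (3.1) gives $D(t)/t^2\to\infty$, and Corollary 2.1c applies. □

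**Remark 3.1.** In the setting of Theorem 3.1b, the range (1.3) is non-empty only if $\beta>4$. For $p\ge3$, our results cover every $\beta$:

| Range of $\beta=\alpha+q$ | Status of $X$ |
|---|---|
| $\beta\le1$ | admissible and proper Bayes |
| $1<\beta\le p/(p-1)$ | admissible |
| $p/(p-1)<\beta\le2$ | inadmissible, but no Baranchik estimator is minimax |
| $\beta>2$ | dominated by a Baranchik estimator |

For $1<\beta<2$, the energy $\mathcal E(\pi_0)$ is bounded by a multiple of $\int\|\nabla\pi_0^{1/\kappa}\|^\kappa$. The admissibility condition $p\le\kappa$ is the condition for $\mathbb R^p$ to be $\kappa$-parabolic in nonlinear potential theory (see Troyanov (1999)). The case $\kappa=2$ corresponds to recurrence, as in Brown (1971).

**Example 1: (Variance-Gamma Distributions, Euclidean Distance Loss)** Let $V$ be gamma distributed with shape $\alpha/2$, and let $q=1$. Then $X$ is admissible exactly when $p\le\max(2,1+1/\alpha)$. For any integer $m\ge3$, the choice $\alpha=1/(m-2)$ makes $m$ the first dimension with a Stein effect. If instead $\alpha=q=1/2$, then $X$ is minimax, equivariant and proper Bayes in every dimension.

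**Example 2: (Horseshoe Distributions, $L_q$ Loss)** Let $\sqrt V$ be half-Cauchy, the mixing law of Carvalho, Polson and Scott (2010). The risk is finite for $q<1$, and $\alpha=1$. Then $X$ is admissible exactly when $p\le1+1/q$. For $q=1/2$ it is admissible in dimension three. In dimensions four and higher it is dominated by $(1-a(1+\|X\|^2)^{-3/2})X$ for small $a>0$, although no Baranchik estimator is minimax.

**Example 3: (A Discrete Mixture, $L_{1/2}$ Loss)** This example shows that $\sigma(t)$ cannot be replaced by $D(t)/t$ in (1.5), and that the moment condition of Theorem 3.1a is not necessary when $q<1$. Let $p=3$ and $q=1/2$. Put $d_k=2^{-k^2}$, and let $P(V=d_k^2)$ be proportional to $d_k$ for $k\ge0$. Then $E\|Z\|^{q-p'}=E\|Z\|^{-1}=\infty$. By (3.1),

$$D(t)\asymp\sum_kd_k\min(d_k^{-3/2}t^2,\ t^{1/2}).$$

Thus $D(d_k)\ge cd_k^{3/2}$, and so $\int_0^1\{D(t)/t\}\,t^{-3/2}dt=\infty$.

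On the other hand, $D(t)\le C(d_k^{-1/2}t^2+d_{k+1}t^{1/2})$ for every $k$. The two terms agree at $t_k=d_k^{1/3}d_{k+1}^{2/3}$, so $D(t)\le Cd_k^{-1/2}t^2$ for $t\ge t_k$. On $[t_{k+1},t_k]$ it follows that $\sigma(t)\le C\min(d_{k+1}^{-1/2}t,\ d_k^{-1/2}t_k)$. Hence

$$\int_{t_{k+1}}^{t_k}\sigma(t)\,t^{-3/2}\,dt\le C(d_{k+1}/d_k)^{1/12}.$$

These bounds are summable, so $X$ is inadmissible. The minimum in (1.4) reflects the non-convexity of the loss: moving a few observations far can cost less than moving all of them a little.

## 4. Concluding Remarks

Under Assumptions 1 and 2, admissibility of $X$ is decided by the dimension and by the risk of the estimators $X+te$ for small $t$. Dimension three always suffices for a Stein effect if the density is bounded or the loss has finite slope in squared error at zero. A pole in the density combined with a cusp in the loss can postpone the effect to any dimension, or remove it. In the admissible cases, no refinement of the range (1.3) could have produced an improvement.

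Our results concern one observation from a known unimodal density. The proofs use unimodality through the inequality $A\ge0$, and do not cover general spherically symmetric laws or an unknown scale. We have also not sought the largest constant $a$ for which (3.2) is minimax.
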